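# $k+2$ Coupon Bonds Determine the Yield Curve in a Generic $k$-Factor Diffusion Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric estimators of the yield curve are usually justified by letting the payment dates fill the maturity axis. We show that a small fixed set of bonds can be enough. Let prices be arbitrage free and driven by a time-homogeneous, uniformly elliptic diffusion with $k$ factors, whose drift, volatility and short rate are unknown bounded functions. Take any $k+2$ bonds with linearly independent cash flows and constant times to payment. For a smooth model that is generic in the sense of Baire, and for a dense open set of states, the law of their exact prices over an arbitrarily short period determines the whole yield curve among all such $k$-factor models. The factors may be latent. With $k+1$ bonds this local identification fails. We then take the factors to be observed and periodic, and allow noisy measurements of prices and factor volatility. With $2k+1$ bonds, on a dense open subset of a Hölder class of models, a projected kernel smoother estimates discount factors, yields and forward rates at every positive maturity at the usual rate for $k$-dimensional regression. For discount factors this rate is optimal.

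*Key words:* Aliasing; Coupon bonds; Identification; Interpolation; Inverse problem; Nonparametric regression; Yield curve.

## 1 Introduction

Yield curves are needed at all maturities, but liquid prices exist at only a few. Much of any published curve is therefore the product of an interpolation rule, such as the splines of McCulloch (1971), the functional form of Nelson and Siegel (1987), or the penalty of Filipović, Pelger and Ye (2022). Static arbitrage gives bounds on the missing values, see Cousin and Niang (2014), but does not determine them.

Linton, Mammen, Nielsen and Tanggaard (1998) developed a kernel estimator for coupon bonds, with a distribution theory in which the payment dates become dense. Their application uses 24 bonds a day. They distinguish the removal of pricing noise from interpolation between payment dates, and they put the second problem aside because it calls for a model of the dynamics. That problem is the subject of this paper. We ask whether the dynamics can themselves be left nonparametric, so that the data determine the interpolation.

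In parametric models a few bonds suffice, because few numbers are unknown. Duffie and Kan (1996) use $k$ yields as the state of an affine model, and Hamilton and Wu (2012) study Gaussian models that are exactly identified by $k+1$ yields. Nonparametric work has relied on other information. Stanton (1997) observes the short rate and approximates the price of risk from bill returns. Jeffrey, Kristensen, Linton, Nguyen and Phillips (2004) estimate volatilities from curves that have already been extracted. Koo, La Vecchia and Linton (2021) pool coupon bond prices over time and smooth across maturities.

We treat the risk-neutral drift, the volatility and the short rate as unknown bounded functions of $k$ nondegenerate diffusion factors. We observe $J$ bonds whose times to payment stay constant. There are three main findings.

1. If $J\ge k+2$, the local behaviour of the $J$ prices identifies the whole curve among $k$-factor models, for a generic smooth model and a dense open set of states. No choice of maturities is needed, and all payments may fall on a semiannual calendar.
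2. If $J\le k+1$, this local identification fails in every smooth model, at every state where a natural rank condition holds.
3. For observed periodic factors and $J\ge 2k+1$, interpolation is well posed on a dense open subset of a Hölder class of models. The error at an unquoted maturity is at most a constant times the error in the quoted prices and in the factor volatility. This gives an estimator with the optimal rate.

With three factors, the relevant numbers of bonds are five and seven.

The problem amounts to recovering the coefficients of a parabolic equation from its solution at a few times. Isakov (1991) proves uniqueness from final data under monotonicity conditions, and Choulli and Yamamoto (1996) prove generic local well-posedness for a potential. Our stability proof uses the reduction to an equation of the second kind that is standard in that literature. Cristofol and Kawano (2026) recover a potential that is already known on a subdomain. Guan et al. (2026) show that three randomly timed snapshots identify a gradient diffusion within a countable family. Bal and Uhlmann (2013) and Botvinick-Greenhouse and Yang (2026) recover coefficients from finitely many functions when the action of the operator on them is known. In our problem that action is the unobserved slope of the curve. The count $2k+1$ comes from the dimension argument used by Whitney and by Takens (1981). The threshold $k+2$ has a different source, explained in section 3.2, and appears to be new.

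Section 2 describes the model and the difficulty in the case of pure discount bonds. Section 3 treats coupon bonds and defines the estimator. Section 4 states the theorems, and section 5 gives an extension. Proofs are in the appendix.

## 2 Interpolation of Pure Discount Bond Yields

The state space $E$ is $\mathbb R^k$ or the torus $\mathbb T^k=\mathbb R^k/2\pi\mathbb Z^k$. Write $C_b^s$ for the usual Hölder space of bounded functions on $E$. A *model* is an operator

$$L=\sum_{i,j}a^{ij}(x)\partial_i\partial_j+\mu(x)\cdot\nabla-r(x)$$

with coefficients in $C_b^{1/2}$, where $a$ is symmetric and uniformly positive definite. Under the pricing measure the factors $X_t$ have drift $\mu$ and instantaneous covariance $2a$, and $r(X_t)$ is the short rate. The discount function in state $x$ is

$$d(\tau,x)=\mathrm E_x\exp\Big(-\int_0^\tau r(X_t)\,dt\Big)=e^{\tau L}1(x).$$

With a dot for the derivative in $\tau$, it satisfies

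$$\dot d=Ld,\qquad d(0,\cdot)=1. \tag{1}$$

The yield and forward curves are $y=-\tau^{-1}\log d$ and $f=-\dot d/d$. A subscript $L$ shows the model when necessary, and a tilde marks objects belonging to a second model $\tilde L$.

The volatility $a$ can be learned from quadratic variation. The drift $\mu$ cannot be read from the time series, since the risk premium is unknown. If both $d$ and $\dot d$ were observed at $k+1$ maturities, (1) would be a linear system for $\mu$ and $r$. This is the familiar argument from market completeness, and it applies when individual bonds are followed without error as they age. A constant-maturity series gives $d$ but not $\dot d$.

The missing slope matters. Take $k=1$, $\phi(x)=2+\cos x$, a constant $r_0$, and

$$L_vg=\phi^{-1}(\partial^2+v\partial-r_0)(\phi g).$$

Then

$$d(\tau,x)=e^{-r_0\tau}\,\frac{2+e^{-\tau}\cos(x+v\tau)}{2+\cos x}. \tag{2}$$

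All the models with $v\in4\pi\mathbb Z$ have the same volatility. In every state they give the same price to every bond that pays at multiples of half a year. Yet their yield curves differ. This is a version of the aliasing problem of Phillips (1973). It shows that any identification theorem covering semiannual calendars must exclude some models.

## 3 Interpolation from Coupon Bonds

### 3.1 What is observed

Let $0<\tau_1<\dots<\tau_m$ be the times to payment, and let $b_l\in\mathbb R^J$ list the payments of the $J$ bonds at $\tau_l$. The number $m$ may be much larger than $J$. The vector of present values is

$$V(x)=\sum_{l=1}^m b_l\,d(\tau_l,x).$$

Define the $J\times(k+1)$ matrix $\Gamma=(V,\partial_1V,\dots,\partial_kV)$. A state $x$ is *regular* if $\Gamma(x)$ has rank $\min(J,k+1)$. For $J\ge k+1$ this says that portfolios of the bonds can match any value and any exposure to the factors.

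A *history* of $(L,x)$ is an Itô process $X$, in some filtration, with $X_0=x$, $d\langle X\rangle_t=2a(X_t)dt$ and an arbitrary bounded drift. The free drift represents the risk premium.

We call $(L,x)$ and $(\tilde L,\tilde x)$ *observationally equivalent* if there are histories $X,\tilde X$ on one probability space, neighborhoods $U\ni x$ and $\tilde U\ni\tilde x$, and $t_0>0$, such that almost surely

$$V(X_t)=\tilde V(\tilde X_t)\quad\text{for }t\le t_0,\text{ until }X\text{ leaves }U\text{ or }\tilde X\text{ leaves }\tilde U.$$

This holds in particular if the two price processes have the same law on $[0,t_0]$. The definition does not require the factors or the short rate to be observed.

### 3.2 Why $k+2$ bonds are enough

Suppose that two models have the same $a$ and the same $V$. Their difference is a first order operator $D=Y\cdot\nabla+c$, and (1) gives

$$Y\cdot\nabla V+cV=\sum_l b_l\{\dot{\tilde d}(\tau_l)-\dot d(\tau_l)\}. \tag{3}$$

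Differentiation in maturity costs no smoothness in $x$, so the right side is as smooth as $V$. The left side contains $\nabla V$, which is less smooth.

With $k+1$ bonds, the $k+1$ functions $Y$ and $c$ can absorb this discrepancy. With one more bond they cannot, if the volatility is sufficiently irregular, and $Y$ must vanish. A second use of the same argument shows that $c$ is constant.

Irregular models serve only as a device. They approximate any smooth model to any finite order, and a compactness argument carries the conclusion over to generic smooth models.

### 3.3 Estimating the discount function, yield and forward curve

For estimation we take $E=\mathbb T^k$ and assume that the factors are observed. On days $t=1,\dots,n$ we see $X_t$ and

$$p_t=V(X_t)+\varepsilon_t,\qquad S_t=a(X_t)+\eta_t. \tag{4}$$

Here $p_t$ contains the $J$ quotes, and $2S_t$ is a noisy measurement of the factor covariance.

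Let $\bar V$ and $\bar a$ be local polynomial smoothers of $p_t$ and $S_t$ on $X_t$. We project them onto a class $\Theta$ of arbitrage free models, specified below:

$$\hat L\in\arg\min_{L\in\Theta}\big\{\|\bar V-V_L\|+\|\bar a-a_L\|\big\}. \tag{5}$$

The norm is that of $L^2(\mathbb T^k)$. The estimates $\hat d,\hat y,\hat f$ are the curves of $\hat L$. Smoothing followed by projection is a standard way to impose constraints, see Mammen, Marron, Turlach and Wand (2001). Here all smoothing is across states, and equation (1) supplies the interpolation across maturities.

## 4 Identification and Asymptotic Properties

### 4.1 Identification

Let $\mathcal M$ be the set of models whose coefficients have bounded derivatives of all orders, with the topology of uniform convergence of each derivative. This is a Baire space. A subset is *residual* if it contains a countable intersection of dense open sets, and such a subset is dense.

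**Assumption for Theorems 1 and 2**

(A1) The payments are nonnegative, and the matrix $(b_1,\dots,b_m)$ has rank $J$.

**THEOREM 1 [IDENTIFICATION FROM $k+2$ BONDS].** *Suppose that A1 holds and $J\ge k+2$. There is a residual set $\mathcal G\subset\mathcal M$ such that the following hold for every $L\in\mathcal G$ and every model $\tilde L$ on $E$.*

*(i) If $\tilde a=a$ and $\tilde V=V$ on a ball $U$, then $\tilde L=L$ on $U$, and $\tilde d(\tau,\cdot)=d(\tau,\cdot)$ on $U$ for all $\tau>0$.*

*(ii) The regular states of $L$ form a dense open set. If $x$ is regular and $(\tilde L,\tilde x)$ is observationally equivalent to $(L,x)$, then*

$$\tilde d(\tau,\tilde x)=d(\tau,x)\quad\text{for all }\tau>0.$$

The competing model need not be generic, smooth, or close to $L$. The conclusion includes maturities shorter than the first payment date and longer than the last.

**THEOREM 2 [LOCAL NONIDENTIFICATION FROM $k+1$ BONDS].** *Suppose that A1 holds and $J\le k+1$. Let $L\in\mathcal M$, let $x$ be regular, and let $N\ge0$ be an integer. Let $\tau^*>0$ be a maturity such that a unit payment at $\tau^*$ is not a linear combination of the $J$ cash flows.*

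*Then there is a ball $U\ni x$ such that, for every real $z$ close enough to zero, some model $\tilde L$ with coefficients in $C_b^{N+1/2}$ satisfies*

$$\tilde a=a,\qquad \tilde V=V\text{ on }U,\qquad \tilde d(\tau^*,x)=d(\tau^*,x)+z.$$

*Each such $(\tilde L,x)$ is observationally equivalent to $(L,x)$. For a residual set of $L$, the regular states again form a dense open set.*

Thus $k+2$ is the exact threshold for generic identification from local data.

### 4.2 Stability and rate of convergence

Theorem 1 concerns exact prices and gives no error bound. For a bound we use prices in all states.

**Assumptions for Theorems 3 and 4**

(B1) $E=\mathbb T^k$, $\beta>7$ is not an integer, and $R>1$. The class $\Theta$ consists of the models with $a\ge R^{-1}I$ and

$$\|a^{ij}\|_{C^\beta}\le R,\qquad \|\mu^i\|_{C^{\beta-2}}\le R,\qquad \|r\|_{C^{\beta-2}}\le R.$$

It carries the topology of uniform convergence, in which it is compact.

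(B2) The observations in (4) are independent and identically distributed. The $X_t$ have a fixed density that is bounded away from zero and infinity. Given $X_t$, the errors have mean zero and uniformly bounded variances.

Let $\Theta_{\rm reg}$ be the set of models in $\Theta$ for which every state is regular.

**THEOREM 3 [STABILITY OF THE INTERPOLATION].** *Suppose that A1 and B1 hold and $J\ge k+2$. There is a set $\Theta_0\subset\Theta_{\rm reg}$, open in $\Theta$ and dense in $\Theta_{\rm reg}$, with the following property. Each point of $\Theta_0$ has a neighborhood $\mathcal N$ such that, for any $0<\tau_-<\tau_+<\infty$ and some constant $C$,*

$$\|\tilde d(\tau)-d(\tau)\|+\|\tilde y(\tau)-y(\tau)\|+\|\tilde f(\tau)-f(\tau)\|\le C\big\{\|\tilde V-V\|+\|\tilde a-a\|\big\} \tag{6}$$

*for all $L\in\mathcal N$, all $\tilde L\in\Theta$ and all $\tau\in[\tau_-,\tau_+]$. If $J\ge2k+1$, then $\Theta_0$ is dense in $\Theta$.*

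Since $\tilde L$ ranges over all of $\Theta$, the estimator needs no prior knowledge of $\mathcal N$.

**THEOREM 4 [OPTIMAL RATE WITH A FIXED SET OF BONDS].** *Suppose that A1, B1 and B2 hold and $J\ge k+2$. Put $\delta_n=n^{-\beta/(2\beta+k)}$.*

*(i) In (5), use local polynomials of degree $\lfloor\beta\rfloor$ with a uniform kernel and bandwidth of order $n^{-1/(2\beta+k)}$. Then, for any $0<\tau_-<\tau_+<\infty$ and locally uniformly in $L\in\Theta_0$,*

$$\sup_{\tau_-\le\tau\le\tau_+}\big\{\|\hat d(\tau)-d(\tau)\|+\|\hat y(\tau)-y(\tau)\|+\|\hat f(\tau)-f(\tau)\|\big\}=O_P(\delta_n).$$

*(ii) Suppose that the distinct components of the errors are independent standard normal variables, independent of $X_t$. For every $\tau>0$ and every nonempty open $\mathcal N\subset\Theta$ there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\check d}\ \sup_{L\in\mathcal N}\ \Pr\nolimits_L\big(\|\check d-d(\tau)\|\ge c\,\delta_n\big)>0,$$

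*where the infimum is over all estimators.*

So a discount factor that is never quoted is estimated at the same rate as one that is quoted every day. The forward curve attains this rate too, although it involves a derivative in maturity. Independence enters part (i) only through the smoothers. By (6), any rate they have under serial dependence passes to the curves.

## 5 Extensions and Conclusions

Theorem 1 excludes exceptional models and takes the number of factors as known. Both restrictions can be dropped when the short rate is observed and the quotes include close pairs of discount bonds that span the factor risk. The competing market then need not be Markov.

Fix $L\in\mathcal M$ and positive maturities $t_1,\dots,t_q$. Suppose that

$$|v|\le C_0\max_j|v\cdot\nabla d(t_j,x)|\quad\text{for all }v\in\mathbb R^k,\ x\in E.$$

With $T=1+\max_j t_j$, put

$$C_1=e^{T\|r\|_\infty}\Big(\|\nabla r\|_\infty+T\sup_{\tau\le T}\|\nabla\ddot d(\tau)\|_\infty\Big).$$

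**PROPOSITION 1.** *In this setting, let $0<\epsilon\le1$ satisfy $C_0C_1\epsilon<2$. Let $X$ be any history of $(L,x)$ in any filtration $(\mathcal F_t)$, and define*

$$P_t(\tau)=\mathrm E\Big[\exp\Big(-\int_t^{t+\tau}r(X_s)ds\Big)\Big|\mathcal F_t\Big].$$

*If $P_t(\tau)=d(\tau,X_t)$ almost surely for all $t$ at the maturities $t_j$ and $t_j+\epsilon$, $j\le q$, then the same is true at every maturity.*

Several questions remain. The set $\mathcal G$ is not explicit, and affine models lie outside our class because their coefficients are unbounded. Theorem 2 does not decide whether $k+1$ bonds suffice when prices are known in all states. Our cash flows are fixed, so par swap rates are not covered. The rate of convergence is proved only for observed periodic factors, and we have not studied the size of the constant in (6) or the computation of (5).

## 6 Appendix: Proofs of Theorems

Throughout, $s>0$ is not an integer. We use three standard facts, see Friedman (1964, chapters 1 and 3) and Lunardi (1995, sections 3.1 and 5.1).

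(F1) Let $L$ be uniformly elliptic with $C^s$ coefficients on a ball $U$, and let $I$ be an open interval. Let $w$ be a bounded classical solution of $\dot w=Lw+g$ on $I\times U$, where $g$ is smooth in $\tau$ with values in $C^s$. Then every $\tau$-derivative of $w$ exists, solves the differentiated equation, and is locally $C^{s+2}$ in $x$. The local bounds depend only on $\sup|w|$, the ellipticity, and the norms of $g$ and the coefficients. This is the interior Schauder estimate, applied to difference quotients in $\tau$.

(F2) If a model has coefficients in $C_b^s$ and $\varphi\in C_b^{s+2}$, then $e^{\tau L}\varphi$ is bounded in $C_b^{s+2}$ for $0\le\tau\le T$. The bound depends only on $T$, these norms and the ellipticity. As an element of $C_b^{s+2}$, it is continuously differentiable in the coefficients, uniformly in $\tau$.

(F3) For $\tau>0$ the operator $e^{\tau L}$ has an integral kernel. For bounded continuous $\varphi$, the map $\tau\mapsto e^{\tau L}\varphi$ is analytic on $(0,\infty)$ in the supremum norm.

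We also use the following *continuation principle*. A solution of $\dot w=Lw$ on $I\times U$ that is analytic in $\tau$ and vanishes at $\tau=0\in I$ vanishes identically. Indeed, its $\tau$-derivatives at zero are $L^nw(0)=0$.

### 6.1 A family of perturbations

For $\varphi\in C_b^\infty$ with $\|\varphi\|_\infty<1$, define the Doob transform $L^\varphi g=(1+\varphi)^{-1}L((1+\varphi)g)$. This is a model with the same $a$, and

$$d_{L^\varphi}(\tau)=\frac{d_L(\tau)+e^{\tau L}\varphi}{1+\varphi}. \tag{7}$$

**LEMMA 1.** *Let $L\in\mathcal M$, $x\in E$, $N\ge0$ and $0<t_1<\dots<t_q$. As $\varphi$ ranges over the functions in $C_b^\infty$ that vanish near $x$, the array*

$$\big(\partial^\alpha e^{t_lL}\varphi(x)\big)_{|\alpha|\le N,\ l\le q}$$

*takes all possible values.*

*Proof.* Otherwise there are constant coefficient differential operators $P_l$, not all zero, such that

$$\sum_lP_le^{t_lL}\varphi(x)=0 \tag{8}$$

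for all such $\varphi$. Dropping zero terms, assume $P_1\ne0$.

Let $\zeta_n$ be smooth cutoffs with values in $[0,1]$, equal to one near $x$, whose supports shrink to $x$. For $\varphi\in C_b^\infty$ and $t>0$, (F3) and (F1) show that $e^{tL}(\zeta_n\varphi)\to0$ locally, with all derivatives. Hence (8) holds for every $\varphi\in C_b^\infty$.

Apply (8) to $e^{tL}\varphi$, continue analytically in $t$, and let $t\downarrow-t_1$. This gives

$$P_1\varphi(x)=-\sum_{l>1}P_le^{(t_l-t_1)L}\varphi(x).$$

Replace $\varphi$ by $\zeta_n\varphi$. The left side does not change and the right side tends to zero. So $P_1\varphi(x)=0$ for all $\varphi$, a contradiction. ∎

**LEMMA 2.** *Under A1, the regular states form a dense open set for a residual set of $L\in\mathcal M$. If $E=\mathbb T^k$ and $J\ge2k+1$, the models for which every state is regular are dense in $\mathcal M$.*

*Proof.* Fix $x$. The set of $L$ for which $x$ is regular is open by (F2). By Lemma 1, A1 and (7), we can choose $\varphi$ so that $\Gamma_{L^{\epsilon\varphi}}(x)=\Gamma_L(x)+\epsilon A$, where $A$ has full rank. This sum has full rank for all but finitely many $\epsilon$, so the set is also dense. Intersecting over a countable dense set of states proves the first claim, because regularity is an open condition on $x$.

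For the second claim, let $G(\varphi,x)$ be the matrix formed by the value and first derivatives at $x$ of $\sum_lb_le^{\tau_lL}(1+\varphi)$. By Lemma 1 and compactness of the torus, there is a finite dimensional space $F$ of smooth functions such that the affine map $\varphi\mapsto G(\varphi,x)$ on $F$ is onto for every $x$. Thus $G$ is a submersion on $F\times\mathbb T^k$.

The matrices of rank at most $k$ form a finite union of manifolds of codimension at least $J-k>k$. Their preimage has dimension less than $\dim F$, so its projection to $F$ is a null set. For small $\varphi$ outside this set, $G(\varphi,x)$ has rank $k+1$ for all $x$. By (7), $\Gamma_{L^\varphi}(x)$ has the same rank. ∎

### 6.2 Two generic properties

In this subsection A1 holds and $J\ge k+2$. Put $I=(-\tau_1/2,\tau_1/2)$ and

$$W(\tau)=\sum_lb_l\,d(\tau_l+\tau),$$

so that $\dot W=LW$ and $W(0)=V$. Consider the following properties of a model $L$.

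(P1) There is no ball $U$ and no $\epsilon>0$ for which $\dot w=Lw$ has a bounded classical solution on $(-\epsilon,\epsilon)\times U$ with $w(0)=1$.

(P2) Let $U$ be a ball, let $D=Y\cdot\nabla+c$ have coefficients in $C^{1/2}(\bar U)$, and let $\theta\in\{0,1\}$. If

$$\dot w=(L+\theta D)w+DW,\qquad w(0)=0 \tag{9}$$

has a bounded classical $\mathbb R^J$-valued solution on $I\times U$, then $Y=0$ and $c$ is constant.

We prove these first for irregular models. Let $e_1,\dots,e_K$ list the functions $r$ and $a^{ij}$, $i\le j$. For an integer $N\ge1$, call a model *$N$-rough* if its coefficients are in $C_b^{N+1/2}$ and, on every ball,

$$\sum_{q=1}^K\sum_{|\alpha|=N}g_{q\alpha}\,\partial^\alpha e_q\in C^1\ \text{ with all }g_{q\alpha}\in C^1\quad\Longrightarrow\quad\text{all }g_{q\alpha}=0. \tag{10}$$

**LEMMA 3.** *Every $L\in\mathcal M$ is a limit in $C_b^{N+1/2}$ of $N$-rough models.*

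*Proof.* We use series of Weierstrass type. Let $\Xi=\{1,\dots,N+1\}^k$. Let $(q_n,\xi_n)$ run through $\{1,\dots,K\}\times\Xi$, taking each value infinitely often. Choose an integer $\Lambda\ge2\max_\Xi|\xi|$ and put $\lambda_n=\Lambda^n$. Add to $e_q$ the function

$$\epsilon\sum_{n:\,q_n=q}\lambda_n^{-N-3/4}\cos(\lambda_n\xi_n\cdot x),$$

whose $C_b^{N+1/2}$ norm is $O(\epsilon)$.

Suppose that the premise of (10) holds on a ball for the perturbed coefficients. Integrate the sum against $\zeta(x)\exp(-\mathrm i\lambda_n\xi_n\cdot x)$, where $\zeta$ is a test function supported in the ball. Since the sum is $C^1$, the result is $O(\lambda_n^{-1})$. The unperturbed coefficients also contribute $O(\lambda_n^{-1})$.

Every frequency $\pm\lambda_{n'}\xi_{n'}$ other than $\lambda_n\xi_n$ is at distance at least $\lambda_n/2$ from it. One integration by parts bounds their total contribution by $C\lambda_n^{-1}\sum_{n'}\lambda_{n'}^{-3/4}$. The remaining term therefore satisfies

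$$\lambda_n^{-3/4}\int\zeta\sum_{|\alpha|=N}g_{q_n\alpha}\,\xi_n^\alpha\,dx=O(\lambda_n^{-1}).$$

Let $n\to\infty$ with $(q_n,\xi_n)$ fixed. We find $\sum_\alpha g_{q\alpha}(x)\xi^\alpha=0$ for all $q$, $x$ and $\xi\in\Xi$. A polynomial of degree $N$ that vanishes on $\Xi$ is zero. ∎

The next lemma is the main step.

**LEMMA 4.** *Every $N$-rough model satisfies P1 and P2.*

*Proof.* By (F1), $W$ and all its $\tau$-derivatives are $C^{N+5/2}$ in $x$. In particular this holds for $V$ and $LV$.

*Step 1: P1 holds.* If $w$ were as in P1, then $-r=\dot w(0)$ would be $C^{N+2}$ on $U$ by (F1). This contradicts (10).

*Step 2: the components of $V$ are linearly independent on every ball.* Suppose that $v\cdot V=0$ on $U$ with $v\ne0$. By A1 there is a first index $l_0$ with $v\cdot b_{l_0}\ne0$. By the continuation principle,

$$\sum_{l\ge l_0}(v\cdot b_l)\,d(\tau_l+\tau)=0\quad\text{on }U\text{ for all }\tau>-\tau_{l_0}.$$

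Letting $\tau\downarrow-\tau_{l_0}$ expresses the constant $1$ on $U$ as a linear combination of the functions $d(\tau_l-\tau_{l_0})$, $l>l_0$. Each of these is the value at $\tau=0$ of a solution defined on both sides of zero. This contradicts P1.

*Step 3: if $D=Y\cdot\nabla+c$ has $C^{N+1}$ coefficients on an open set, and $DV\in C^{N+2}$ there, then $Y=0$.*

Suppose not. Choose a ball on which $Y$ has no zero and $\Gamma$ has constant rank. This rank is at most $k+1<J$. So the spaces orthogonal to the columns of $\Gamma(x)$ form a nonzero $C^1$ bundle. Let $\nu$ be any $C^1$ section of it, and put $h_{ij}=\nu\cdot\partial_i\partial_jV\in C^1$. Write $\equiv$ for equality up to a $C^1$ function.

Apply $\partial^\gamma$, with $|\gamma|=N+1$, to $DV$, and take the inner product with $\nu$. The result is $C^1$. In Leibniz's formula, the terms with all derivatives on $Y$ or $c$ are orthogonal to $\nu$. All remaining terms are $C^1$, except those with $N+2$ derivatives on $V$. Hence

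$$\sum_qY^q\;\nu\cdot\partial_q\partial^\gamma V\equiv0. \tag{11}$$

Treat $\partial^\alpha(LV)$, with $|\alpha|=N$, in the same way. The terms with all derivatives on $\mu$ or $r$ are orthogonal to $\nu$, and we obtain

$$\sum_{i,j}a^{ij}\;\nu\cdot\partial_i\partial_j\partial^\alpha V\equiv-\sum_{i,j}h_{ij}\,\partial^\alpha a^{ij}. \tag{12}$$

In (11) take $\partial^\gamma=\partial_i\partial_j\partial_1^{N-1}$, multiply by $a^{ij}$ and sum over $i,j$. In (12) take $\partial^\alpha=\partial_q\partial_1^{N-1}$, multiply by $Y^q$ and sum over $q$. The two left sides are equal, so

$$\sum_{q,i,j}Y^qh_{ij}\;\partial_q\partial_1^{N-1}a^{ij}\equiv0.$$

By (10) and the symmetry of $h$, every product $Y^qh_{ij}$ is zero. Thus $h=0$.

Differentiating $\nu\cdot V=0$ and $\nu\cdot\partial_jV=0$ now shows that $\partial_i\nu$ is also orthogonal to the columns of $\Gamma$. Since this holds for every section, the bundle is a constant subspace of $\mathbb R^J$. A nonzero vector in that subspace contradicts Step 2.

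*Step 4: the regular states are dense.* Otherwise $\Gamma$ has constant rank at most $k$ on some ball. On a smaller ball it has a $C^{N+1}$ null vector $(c,Y)$ with no zero. Then $Y\cdot\nabla V+cV=0$, so $Y=0$ by Step 3. The components of $V$ are positive, so $c=0$ as well, a contradiction.

*Step 5: P2 holds.* Let $w$ solve (9), and write $w_1=\dot w(0)$ and $w_2=\ddot w(0)$. Then $w_1=DV$.

Work first on the regular part of $U$, where $\Gamma$ has a left inverse of class $C^{N+3/2}$. Suppose the coefficients of $D$ are locally $C^s$, for a half-integer $s\le N+1/2$. Then (F1) gives $w_1,w_2\in C^{s+2}$, and solving $DV=w_1$ shows that the coefficients are $C^{s+1}$. Starting from $s=1/2$, we conclude that $D$ has $C^{N+1}$ coefficients and that $w_1,w_2\in C^{N+2}$. Step 3 gives $Y=0$ on the regular part. By Step 4 and continuity, $Y=0$ on $U$.

Now $w_1=cV$, and $V$ is positive. So $c$ is $C^2$ on all of $U$, and $C^{N+2}$ on the regular part. Differentiating (9) in $\tau$ gives

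$$w_2=2c\,LV+\theta c^2V+D'V,\qquad D'=2(a\nabla c)\cdot\nabla+\sum_{i,j}a^{ij}\partial_i\partial_jc+\mu\cdot\nabla c.$$

On the regular part, therefore, $D'V\in C^{N+2}$. Using the left inverse of $\Gamma$ again, $D'$ has $C^{N+1}$ coefficients there. Step 3 gives $a\nabla c=0$. By continuity $\nabla c=0$ on $U$. ∎

**LEMMA 5.** *P1 and P2 hold on a residual subset of $\mathcal M$.*

*Proof.* For a ball $U$ with rational center and radius, and an integer $n\ge1$, let $F_{U,n}$ be the set of all models for which at least one of the following holds.

- The equation $\dot w=Lw$ has a solution on $(-1/n,1/n)\times U$ with $w(0)=1$ and $|w|\le n$.
- Equation (9) has a solution with $|w|\le n$, for some $\theta$ and some $D$ with $\|D\|_{C^{1/2}(\bar U)}\le n$ and $\inf_{c_0\in\mathbb R}\sup_U(|Y|+|c-c_0|)\ge1/n$.

A model outside all these sets satisfies P1 and P2.

Each $F_{U,n}$ is closed in the $C_b^{1/2}$ topology on models. To see this, take a convergent sequence in it, and pass to a subsequence along which the same alternative holds with the same $\theta$. The functions $W$ converge by (F2). Along a further subsequence, the coefficients of $D$ converge uniformly by the Arzelà–Ascoli theorem. By (F1), the solutions $w$ can also be taken to converge locally uniformly, together with the derivatives that appear in the equation. The limits satisfy the same equation and the same inequalities.

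It remains to show that $F_{U,n}\cap\mathcal M$ has no interior in $\mathcal M$. Fix $L\in\mathcal M$, $N\ge1$ and $\epsilon>0$. Lemma 3 gives an $N$-rough model within $\epsilon$ of $L$ in $C_b^N$. It lies outside $F_{U,n}$ by Lemma 4. Its mollifications belong to $\mathcal M$ and converge to it in $C_b^N$. Since $F_{U,n}$ is closed, they eventually lie outside $F_{U,n}$ too. ∎

### 6.3 Identification

**PROOF OF THEOREM 1.** Let $\mathcal G$ be the intersection of the residual sets in Lemmas 2 and 5.

(i) The function $w=\tilde W-W$ solves (9) with $D=\tilde L-L$ and $\theta=1$. By P2, $\tilde L=L+c$ on $U$ for a constant $c$. Then $\tilde W-e^{c\tau}W$ solves $\dot w=\tilde Lw$ on $U$ and vanishes at $\tau=0$.

Let the first bond pay $\kappa_l$ at $\tau_l$, and let $\sigma=\tau_{l_0}$ be its first date with a nonzero payment. Apply the continuation principle to the first component, and shift $\tau$ by $\sigma$. For $\tau>0$ we get, on $U$,

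$$\kappa_{l_0}\{\tilde d(\tau)-e^{c(\tau-\sigma)}d(\tau)\}=Z(\tau), \tag{13}$$

where

$$Z(\tau)=-\sum_{l>l_0}\kappa_l\{\tilde d(\tau+\tau_l-\sigma)-e^{c(\tau-\sigma)}d(\tau+\tau_l-\sigma)\}.$$

The function $Z$ is analytic on an open interval containing $[0,\infty)$, and $e^{-c\tau}Z$ solves $\dot w=Lw$ there. Letting $\tau\downarrow0$ in (13) shows that $Z(0)$ is the constant $\kappa_{l_0}(1-e^{-c\sigma})$. By P1 this constant is zero, so $c=0$. The continuation principle gives $Z=0$, and (13) gives $\tilde d=d$ on $U$.

This argument needs $\tilde L$ only on $U$. About $\tilde d$, it uses only that it is a solution there, analytic in $\tau$, bounded for bounded $\tau$, and with initial value $1$.

(ii) The first assertion is Lemma 2. Let $x$ be regular, so that $\nabla V(x)$ has rank $k$. Shrink $U$ to a ball such that $V$ is an embedding near $\bar U$. Since $\tilde V(\tilde x)=V(x)$, we can shrink $\tilde U$ to a ball whose closure is mapped by $\tilde V$ into the complement of $V(\partial U)$. Up to time $t_0$, the process $X$ then cannot reach $\partial U$ before $\tilde X$ leaves $\tilde U$.

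We use the support theorem for Itô processes with bounded drift and bounded, uniformly elliptic covariance (Bass, 1998, section I.8). It implies that, with positive probability, $\tilde X$ spends positive time in any given nonempty open subset of $\tilde U$ before $t_0$ and before leaving $\tilde U$. By continuity, $\tilde V(\tilde U)\subset V(U)$.

Hence $\chi=V^{-1}\circ\tilde V$ is a $C^{5/2}$ map with $\chi(\tilde x)=x$, and $X=\chi(\tilde X)$ up to the stopping time. Comparing quadratic variations and using the support theorem again gives

$$\nabla\chi\;\tilde a\;\nabla\chi^\top=a\circ\chi\quad\text{on }\tilde U.$$

So $\chi$ is a diffeomorphism near $\tilde x$. Use it to carry $\tilde L$ and $\tilde d$ to a ball around $x$. The resulting operator has $C^{1/2}$ coefficients and second order part $a$, and the resulting prices equal $V$. The argument for (i) gives $\tilde d(\tau,\tilde x)=d(\tau,x)$. ∎

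**PROOF OF THEOREM 2.** Put $s=N+1/2$. Let $\mathcal D$ be the Banach space of operators $Y\cdot\nabla+c$ with coefficients in $C_b^s$. Let $U_\rho$ be the ball of radius $\rho$ around $x$. Let $\mathcal C_\rho$ be the space of restrictions to $U_\rho$ of functions in $C_b^{s+2}(E;\mathbb R^J)$, with the quotient norm. By (F2), the map

$$\Phi(D)=\big(V_{L+D}|_{U_\rho},\ d_{L+D}(\tau^*,x)\big)\in\mathcal C_\rho\times\mathbb R$$

is continuously differentiable on $\mathcal D$. If $\Phi'(0)$ is onto, the image of $\Phi$ contains a neighborhood of $\Phi(0)$ (Graves, 1950). That gives the required models, so it suffices to prove surjectivity for small $\rho$.

Let $w$ solve $\dot w=Lw+Dd$ with $w(0)=0$. The two components of $\Phi'(0)D$ are $T_1D=\sum_lb_lw(\tau_l)$ and $T_2D=w(\tau^*,x)$. Moreover,

$$L\,T_1D+DV=\sum_lb_l\dot w(\tau_l). \tag{14}$$

By (F1), the right side has local $C^{s+2}$ norm at most $C\|D\|$.

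Take $(g,z)$ of norm at most one, and extend $g$ to $E$ with norm at most two. The constants below do not depend on $\rho$, $g$ or $z$.

Since $\Gamma(x)$ has rank $J$, $\Gamma$ has a smooth right inverse near $x$. So there is $D_1$ with $\|D_1\|\le C$ and $D_1V=-Lg$ on a fixed ball. By (14), $L(T_1D_1-g)$ is bounded in $C^{s+2}$ on that ball. Interior elliptic regularity then bounds $T_1D_1-g$ in $C^{N+3}$ on a smaller fixed ball.

Next let $D_2$ be the derivative of $L^{\epsilon\varphi}$ at $\epsilon=0$, where $\varphi$ vanishes near $x$. By (7), the corresponding $w$ equals $e^{\tau L}\varphi$ near $x$. The $J$ cash flows and the unit payment at $\tau^*$ are linearly independent. Hence Lemma 1 provides $\varphi$, in a bounded subset of a fixed finite dimensional space, such that

- $T_2(D_1+D_2)=z$, and
- the remainder $g_1=T_1(D_1+D_2)-g$ vanishes at $x$, with all its derivatives up to order $N+2$.

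The remainder is bounded in $C^{N+3}$ on a fixed ball. Multiply it by a cutoff at scale $\rho$ that equals one on $U_\rho$. By Taylor's formula, the derivatives of order $j\le N+3$ of the product are $O(\rho^{N+3-j})$. Thus $\|g_1\|_{\mathcal C_\rho}\le C\rho^{1/2}$.

Fix $\rho$ so that this bound is at most $1/2$. Every element of the unit ball is then within $1/2$ of the image of an operator of norm at most $C$. Successive approximation shows that $\Phi'(0)$ is onto.

For observational equivalence take $\tilde X=X$. The last assertion is Lemma 2. ∎

### 6.4 Stability and rates

Write $\|\cdot\|_j$ for the norm of the Sobolev space $H^j(\mathbb T^k)$. For a differential operator $D$, let $\|D\|_j$ be the sum of these norms of its coefficients. Uniformly in $L\in\Theta$, $0<\tau\le T$ and integers $-3\le j\le j'\le0$,

$$\|e^{\tau L}g\|_{j'}\le C\tau^{-(j'-j)/2}\|g\|_j,\qquad \|Lg\|_{-2}\le C\|g\|_0,\qquad \|g\|_0\le C(\|Lg\|_{-2}+\|g\|_{-2}). \tag{15}$$

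These are the duals of the usual energy and elliptic estimates for the adjoint of $L$, whose coefficients are bounded in $C^4$. For a fixed smooth $L$, the first estimate holds for all integers $j\le j'$. Note also that convergence in $\Theta$ implies convergence of the coefficients in $C^5$.

**LEMMA 6.** *Let $L,\tilde L\in\Theta$, $D=\tilde L-L$ and $w=\tilde d-d$. Then $\|w(\tau)\|_0\le C\|D\|_{-2}$ on $[0,T]$. For $0<\tau_-\le\tau\le T$,*

$$\|\dot w(\tau)\|_0\le C\|D\|_{-2},\qquad \|\dot w(\tau)\|_{-2}\le C\|D\|_{-3}.$$

*The constant depends only on $\Theta$, $\tau_-$ and $T$.*

*Proof.* Put $g(\tau)=Dd(\tau)$, so that $\dot w=\tilde Lw+g$ and $w(0)=0$. By (F2), $d$ and $\dot d=Ld$ are bounded in $C^5$ on $[0,T]$. Hence $\|g\|_j+\|\dot g\|_j\le C\|D\|_j$ for $j=-2,-3$. Duhamel's formula gives

$$w(\tau)=\int_0^\tau e^{t\tilde L}g(\tau-t)\,dt,\qquad \dot w(\tau)=e^{\tau\tilde L}g(0)+\int_0^\tau e^{t\tilde L}\dot g(\tau-t)\,dt. \tag{16}$$

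The last bound of the lemma follows from (15), because $t^{-1/2}$ is integrable. Also $w$, $\dot w$ and hence $\tilde Lw$ are $O(\|D\|_{-2})$ in $H^{-2}$ on $[0,T]$. The elliptic estimate in (15) gives the first bound.

For the remaining bound, note that $\dot w$ solves the same equation with source $\dot g$. Start this equation at $\tau_-/2$. The initial value contributes $O(\|D\|_{-2})$ in $L^2$ for $\tau\ge\tau_-$, by (15). The source term is bounded exactly as $w$ was, since (F1) gives $\|\ddot g\|_{-2}\le C\|D\|_{-2}$ on $[\tau_-/2,T]$. ∎

**PROOF OF THEOREM 3.** Fix $L_0\in\mathcal G\cap\Theta_{\rm reg}$. We claim that there are a neighborhood $\mathcal N$ of $L_0$ and a constant $C$ such that

$$\|\tilde L-L\|_{-2}\le C\big\{\|\tilde V-V\|_0+\|\tilde a-a\|_0\big\}\qquad\text{for }L\in\mathcal N,\ \tilde L\in\Theta. \tag{17}$$

Then (6) follows from Lemma 6, since $d\ge e^{-R\tau}$ and $\dot d$ is bounded.

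Suppose that (17) fails. Then there are $L_n\to L_0$ and $\tilde L_n\in\Theta$ such that, with $D_n=\tilde L_n-L_n$,

$$\epsilon_n:=\|D_n\|_{-2}>n\Delta_n,\qquad \Delta_n:=\|\tilde V_n-V_n\|_0+\|\tilde a_n-a_n\|_0.$$

The $\epsilon_n$ are bounded, so $\Delta_n\to0$. Any limit point of $\tilde L_n$ has the same $a$ and $V$ as $L_0$, and so equals $L_0$ by Theorem 1(i). By compactness, $\tilde L_n\to L_0$.

With $w_n=\tilde d_n-d_n$, equation (1) gives

$$D_nV_n=\sum_lb_l\dot w_n(\tau_l)-\tilde L_n(\tilde V_n-V_n).$$

The second order part of $D_n$ contributes $O(\Delta_n)$ to the left side in $L^2$. The rest is $\Gamma_n$ times the vector of lower order coefficients of $D_n$. For large $n$, $\Gamma_n$ has a left inverse that is bounded in $C^2$. Lemma 6 and (15) therefore give

$$\epsilon_n\le C(\Delta_n+\|D_n\|_{-3}).$$

The embedding of $H^{-2}$ in $H^{-3}$ is compact. So along a subsequence, $D_n/\epsilon_n$ converges in $H^{-3}$ to an operator $D\ne0$ with no second order part.

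The functions $z_n=w_n/\epsilon_n$ are bounded in $L^2$, uniformly for bounded $\tau$, and

$$\dot z_n=L_0z_n+(\tilde L_n-L_0)z_n+D_nd_n/\epsilon_n.$$

The sum of the last two terms converges to $Dd_0$ in $H^{-3}$, uniformly for bounded $\tau$. Hence $z_n$ converges in $H^{-3}$ to

$$z(\tau)=\int_0^\tau e^{tL_0}Dd_0(\tau-t)\,dt.$$

Since $\Delta_n/\epsilon_n\to0$, we have $\sum_lb_lz(\tau_l)=0$. Therefore $DV_0=\sum_lb_l\dot z(\tau_l)$.

If the coefficients of $D$ are in $H^j$, the formula for the derivative in (16) gives $\dot z(\tau_l)\in H^{j+1}$. The smooth left inverse of $\Gamma_0$ then puts the coefficients in $H^{j+1}$. By induction $D$ is smooth, and so is $z$.

The function $\sum_lb_lz(\tau_l+\tau)$ now solves (9) with $\theta=0$. By P2, $D$ is multiplication by a constant $c$. Then $z(\tau)=c\tau d_0(\tau)$, so $c\sum_lb_l\tau_ld_0(\tau_l)=0$. The sum is positive, so $c=0$. This contradicts $D\ne0$ and proves (17).

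The set $\Theta_{\rm reg}$ is open in $\Theta$ by (F2). Choose each $\mathcal N$ open and inside $\Theta_{\rm reg}$, and let $\Theta_0$ be their union.

Let $\mathcal O$ be the set of smooth models that satisfy the inequalities in B1 strictly. It is open in $\mathcal M$. It is also dense in $\Theta$, as one sees by taking convex combinations with the Laplacian and mollifying. Hence $\mathcal G\cap\mathcal O$ is dense in $\Theta$, and $\Theta_0$ is dense in $\Theta_{\rm reg}$. If $J\ge2k+1$, Lemma 2 shows in the same way that $\Theta_{\rm reg}$ is dense in $\Theta$. ∎

**PROOF OF THEOREM 4.** (i) By (F2), $V$ and $a$ are bounded in $C^\beta$ uniformly over $\Theta$. For such regression functions, under B2, the local polynomial smoothers have $L^2$ error $O_P(\delta_n)$ uniformly (Stone, 1982). A measurable minimizer in (5) exists by compactness and continuity. By the triangle inequality,

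$$\|V_{\hat L}-V\|+\|a_{\hat L}-a\|\le2\big\{\|\bar V-V\|+\|\bar a-a\|\big\}.$$

Now apply (6) with $\tilde L=\hat L$.

(ii) Choose $L_0\in\mathcal N\cap\mathcal O$, with short rate $r_0$. Divide the torus into $M$ cubes with corners $x_i$ and side $h\asymp n^{-1/(2\beta+k)}$. Let $\psi=\partial_1^3\psi_0$, where $\psi_0\ne0$ is smooth with compact support in $(0,1)^k$. For $\omega\in\{0,1\}^M$, replace $r_0$ by

$$r_\omega=r_0+\kappa h^{\beta-2}\sum_i\omega_i\,\psi((x-x_i)/h).$$

For small fixed $\kappa$ and large $n$, all these models lie in $\mathcal N$. By the Varshamov–Gilbert bound, there are at least $2^{M/8}$ vectors $\omega$ that differ pairwise in at least $M/8$ places.

Let $g$ be the difference of two of the corresponding short rates. Since $\psi$ is a third derivative,

$$\|g\|_{-2}\le C\kappa h^\beta,\qquad \|g\|_{-3}\le C\kappa h^{\beta+1}.$$

By duality, $\|g\|_{-2}\ge\|g\|_0^2/\|g\|_2\ge c\kappa h^\beta$.

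Let $w$ be the difference of the two discount functions. Then $\dot w-\tilde Lw=\pm g\,d$. Divide by $d(\tau)$ and use Lemma 6 and (15) to get

$$\|g\|_{-2}\le C\big(\|w(\tau)\|_0+\|g\|_{-3}\big).$$

So for large $n$ the discount functions at $\tau$ are separated by $c\kappa h^\beta\asymp\kappa\delta_n$.

By Lemma 6, the Kullback–Leibler divergence between the laws of the sample under any two of these models is at most $Cn\kappa^2h^{2\beta}\le C'\kappa^2M$. For small $\kappa$, Fano's inequality gives the result (Tsybakov, 2009, Theorem 2.5). ∎

**PROOF OF PROPOSITION 1.** Write the drift of $X$ as $\mu(X_t)+Y_t$, and let $\bar Y<\infty$ be the essential supremum of $|Y|$. Put $Q_{t,s}=\exp(-\int_t^{t+s}r(X_u)du)$ and $w_t(\tau)=P_t(\tau)-d(\tau,X_t)$. Itô's formula and (1) give

$$w_t(\tau)=\mathrm E\Big[\int_0^\tau Q_{t,s}\,Y_{t+s}\cdot\nabla d(\tau-s,X_{t+s})\,ds\,\Big|\,\mathcal F_t\Big]. \tag{18}$$

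Since $\nabla d(0)=0$ and $\nabla\dot d(0)=-\nabla r$, the derivative $\dot w_t$ is Lipschitz on $[0,T]$ with constant $C_1\bar Y$. As $w_t$ vanishes at $t_j$ and $t_j+\epsilon$, Taylor's formula gives $|\dot w_t(t_j)|\le C_1\epsilon\bar Y/2$.

By iterated expectations, $P_t(t_j+h)=\mathrm E[Q_{t,h}\,d(t_j,X_{t+h})|\mathcal F_t]$. So when $\tau=t_j+h$, the integral in (18) may be stopped at $s=h$. Divide by $h$ and let $h\downarrow0$. Lebesgue's differentiation theorem gives $\dot w_t(t_j)=Y_t\cdot\nabla d(t_j,X_t)$ almost surely, for almost every $t$.

It follows that $\bar Y\le C_0C_1\epsilon\bar Y/2$. Thus $\bar Y=0$, and $w=0$ by (18). ∎
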